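# A Short Proof of Equilibrium Uniqueness under Small-Cell Bandwidth Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Berry, Honig and Subramanian studied service providers (SPs) that divide bandwidth between macro-cells and small-cells, subject to a regulatory minimum for small-cells. In their model all users have the same $\alpha$-fair utility with $0<\alpha<1$, small-cells are the more efficient tier, and prices clear the market. Their main theorem says that the bandwidth game between two SPs has a unique pure Nash equilibrium, and that the regulation cannot reduce total small-cell bandwidth. We prove this theorem from one identity for marginal revenue and the intermediate value theorem. Within the same model, the proof covers any number of SPs and shows exactly when small-cell bandwidth strictly increases. Their classification of equilibria and their welfare theorems, with one misprint corrected, then follow in a few lines.

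## I. Introduction

Power limits can make a band usable by small-cells only, as in the proposal for the 3.5GHz band that motivated [1]. An SP holding such spectrum faces a lower bound on its small-cell bandwidth. Under competition the effect of this bound is not obvious, since an SP that is pushed into small-cells may drive its rival toward macro-cells.

Chen, Berry, Honig and Subramanian settled the question for two SPs [1, Theorem 2]: the equilibrium exists, is unique, and gives small-cells at least as much bandwidth as the unregulated equilibrium. For existence and uniqueness they use Rosen's theory of concave games [5], with a negative-definiteness calculation imported from [3]. For the comparison they take the unregulated equilibrium from [3] and give a separate argument by contradiction.

### A. Contributions

1. *One argument for the whole theorem:* In the model of [1], we show that an SP's equilibrium share of macro-cell bandwidth is a weighted average of $1/\alpha$ and its share of all bandwidth, truncated by its constraint. The weight is the same for every SP and is monotone in total macro-cell bandwidth. Requiring the shares to sum to one gives existence, uniqueness and the comparison together. No fixed-point theorem, matrix condition or prior knowledge of the unregulated equilibrium is needed. Appendix B contains the entire proof, including all boundary cases.

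2. *A stronger conclusion:* The argument applies to any number of SPs. It also shows that total small-cell bandwidth is nondecreasing in each requirement. The total exceeds its unregulated value exactly when the unregulated equilibrium violates some requirement.

3. *Social welfare:* We deduce the welfare theorems of [1] for any number of SPs.

As in [1], the main theorem concerns pure strategies in the bandwidth game with market-clearing prices. These prices define the payoffs, and we do not revisit the pricing subgame.

### B. Related work

The competitive model without regulation is due to [3], and the constraints were added in [1]. The journal version [2] has the same two-SP theorem and follows the same approach. Uniqueness for several SPs with unlicensed access, but without minimum requirements, is shown in [4]. Zhang and Ghanem [6] prove uniqueness for multi-market oligopolies in which all firms have equal capacity.

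The general method used here is classical. Szidarovszky and Yakowitz [7] reduced Cournot equilibrium to one equation in total output, and the version with shares was developed by Cornes and Hartley [8]. Comparative statics for such games are studied in [9]. What this paper adds is identity (8), which puts the share function of this two-market game in a form whose monotonicity can be read off. Our proofs invoke no theorem from these works.

Section II gives the model. Sections III and IV treat monopoly and competition, Section V treats welfare, and Section VI concludes. Proofs are in the appendices, and theorems are numbered to match [1].

## II. System Model

We use the model of [1].

### A. SPs

There are $N\ge1$ SPs. SP $i$ owns bandwidth $B_i>0$, and we choose the unit of bandwidth so that
$$\sum_i B_i=1.$$
It assigns $x_i$ to small-cells and $y_i$ to macro-cells, subject to
$$x_i\ge B_{i,S}^0,\qquad y_i\ge0,\qquad x_i+y_i\le B_i,$$
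where $B_{i,S}^0\in[0,B_i]$ is set by the regulator. Thus $y_i$ is at most $c_i=B_i-B_{i,S}^0$. Write
$$X=\sum_i x_i,\qquad Y=\sum_i y_i,\qquad C=\sum_i c_i.$$
The macro-cells of SP $i$ supply rate $R_0y_i$ and its small-cells supply rate $\lambda_SR_0x_i$, where $R_0>0$ and $\lambda_S>1$.

### B. Users

A mass $N_m>0$ of mobile users can use only macro-cells, where they have priority. A mass $N_f>0$ of fixed users can use either tier and prefer the cheaper one.

### C. User and SP Optimization

Every user has utility $u(r)=r^{1-\alpha}/(1-\alpha)$ for rate $r$, with $0<\alpha<1$. At a price $p$ per unit rate, a user maximizes $u(r)-pr$ and so buys the rate satisfying $p=r^{-\alpha}$. Each SP maximizes its revenue $S_i$. Social welfare, SW, is the total utility of the users. We will use the constants
$$\kappa=\frac{N_f\lambda_S^{1/\alpha-1}}{N_m},\qquad Y^*=\frac1{1+\kappa}.$$

### D. Sequential Game and Backward Analysis

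The SPs first choose bandwidths, and prices then clear the market. If
$$\lambda_SX/N_f\ge Y/N_m,\tag{1}$$
service is *separate*: each fixed user gets rate $\lambda_SR_0X/N_f$ from small-cells, and each mobile user gets $R_0Y/N_m$. Otherwise service is *mixed*: some fixed users join macro-cells, and everyone gets $R_0(\lambda_SX+Y)/(N_f+N_m)$.

Multiplying supply by price, and measuring revenue and welfare in units of $R_0^{1-\alpha}N_m^\alpha$, gives
$$S_i=\begin{cases}\kappa^\alpha x_iX^{-\alpha}+y_iY^{-\alpha}&\text{(separate)},\\[3pt] (1+N_f/N_m)^\alpha\,(\lambda_Sx_i+y_i)(\lambda_SX+Y)^{-\alpha}&\text{(mixed)}.\end{cases}\tag{2}$$
A tier with no bandwidth earns zero. The rates coincide when (1) is an equality, so $S_i$ is continuous. The *bandwidth game* is the game with payoffs (2), and "equilibrium" means pure Nash equilibrium.

## III. Monopoly Scenario with a Single SP

A user with rate $r$ pays $r^{1-\alpha}=(1-\alpha)u(r)$, so
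$$\mathrm{SW}=\frac1{1-\alpha}\sum_iS_i.\tag{3}$$
A social planner therefore acts like a monopolist that owns all the bandwidth. Other prices would not help the planner: by concavity of $u$, given capacities are best used by exhausting them and making rates as equal as mobility allows, which the clearing prices do.

Let $W(Y)$ denote total revenue when $X=1-Y$.

**Theorem 1 (Monopoly Allocation).** *The function $W$ is strictly increasing on $[0,Y^*]$ and strictly decreasing on $[Y^*,1]$. A feasible allocation maximizes total revenue, or equivalently welfare, exactly when it uses all bandwidth and has $Y=\min\{C,Y^*\}$.*

Theorem 1 is the benchmark for Section V. It is not used to prove the main theorem.

## IV. Competitive Scenario with $N$ SPs

For $0<Y<1$, put $X=1-Y$ and define
$$\rho=\Big(\frac{\kappa Y}{X}\Big)^{\alpha},\qquad h(Y)=\frac{1-\rho}{1+\rho Y/X},\qquad g_i(Y)=B_i+\Big(\frac1\alpha-B_i\Big)h(Y).\tag{4}$$

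**Theorem 2 (Nash Equilibrium).** *In the model of Section II, for any $N\ge1$ and any requirements $B_{i,S}^0\in[0,B_i]$, the following hold.*

1. *The bandwidth game has exactly one equilibrium, and it uses all bandwidth. If $C=0$, every $y_i$ is zero. Otherwise $y_i=\min\{Yg_i(Y),c_i\}$, where $Y$ is the unique solution in $(0,Y^*]$ of*
$$\Phi(Y):=\sum_i\min\Big\{g_i(Y),\frac{c_i}{Y}\Big\}=1.\tag{5}$$
2. *Without requirements, the equilibrium is $y_i=B_iY^*$, that is, $x_i=\kappa B_i/(1+\kappa)$.*
3. *Total small-cell bandwidth at equilibrium is nondecreasing in each $B_{i,S}^0$, and is at least its value without requirements. Equality holds exactly when the allocation in part 2 meets every requirement, and that allocation is then the equilibrium.*

The case $N=2$ contains Theorem 2 of [1]. To see why the result holds, let $Y$ grow from $0$ to $Y^*$. The weight $h$ falls from $1$ to $0$, so the share $g_i$ that SP $i$ would like to hold falls from $1/\alpha$ to $B_i$. Since $1/\alpha>1$ and $\sum_iB_i=1$, the sum in (5) starts above one and ends at or below one. Tighter requirements lower this sum, so they can only move its crossing point to the left.

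Call SP $i$'s constraint *violated* if the allocation in part 2 fails to meet it, that is, if $c_i<B_iY^*$.

**Proposition 1.** *If some constraint is violated, then at equilibrium at least one SP with a violated constraint has $x_i=B_{i,S}^0$. If $C>0$, all SPs have $x_i=B_{i,S}^0$ at equilibrium exactly when $C\le Y^*$ and*
$$c_i\le C\,g_i(C)\quad\text{for all }i.\tag{6}$$

For two SPs, the first statement gives both Propositions 1 and 2 of [1]. By identity (8), condition (6) says that each SP's marginal revenue from shifting bandwidth to small-cells is nonpositive when all SPs are at their minimums. This is the condition described in [1, eq. (10)]. As printed there, the last term is missing a factor $\alpha$.

## V. Social Welfare

Let $\mathrm{SW}_{\rm wo}^*$ and $\mathrm{SW}_{\rm w}^*$ be the optimal welfare without and with the requirements. Let $\mathrm{SW}_{\rm w}^{\rm NE}$ be the equilibrium welfare with them.

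**Theorem 3 (Social Welfare).** *In the model of Section II, $\mathrm{SW}_{\rm w}^{\rm NE}<\mathrm{SW}_{\rm wo}^*$ exactly when some constraint is violated. In particular, this happens if $\sum_iB_{i,S}^0>\kappa/(1+\kappa)$. Moreover,*
$$\frac{\mathrm{SW}_{\rm w}^{\rm NE}}{\mathrm{SW}_{\rm wo}^*}\ge\Big(\frac{\kappa}{1+\kappa}\Big)^\alpha,$$
*with equality exactly when $B_{i,S}^0=B_i$ for all $i$.*

Now suppose SP $i$ holds unrestricted bandwidth $B_i^o>0$ and receives $B_i^n\ge0$ from a new band reserved for small-cells. Then $B_i=B_i^o+B_i^n$ and $c_i=B_i^o$. Let $B=\sum_iB_i^n$ be the size of the new band.

**Theorem 4.** *In this setting, let $T=\kappa\sum_iB_i^o$.*

1. *If $B>T$, then $\mathrm{SW}_{\rm w}^{\rm NE}\le\mathrm{SW}_{\rm w}^*<\mathrm{SW}_{\rm wo}^*$. The first relation is an equality exactly when (6) holds.*
2. *If $B\le T$, then $\mathrm{SW}_{\rm w}^{\rm NE}\le\mathrm{SW}_{\rm w}^*=\mathrm{SW}_{\rm wo}^*$. The first relation is an equality exactly when $B_i^n\le\kappa B_i^o$ for all $i$.*

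For two SPs the last condition reads $B-\kappa B_2^o\le B_1^n\le\kappa B_1^o$, which is the interval found in [1]. Thus a new band of size at most $T$ can be divided so that the restriction costs no welfare, and a larger band cannot.

## VI. Conclusions

With a common $\alpha$-fair utility and market-clearing prices, the regulated bandwidth game of [1] reduces to the monotone equation (5). That equation gives the unique equilibrium and its response to regulation for any number of SPs. The reduction uses the fact that both tiers have the same demand elasticity and that all SPs have the same spectral efficiencies. We make no claim when these assumptions fail.

## Appendix A: Proof of Theorem 1

By (2), total revenue strictly increases with $X$ for fixed $Y$, so an optimum uses all bandwidth. Under separate service,
$$W(Y)=\kappa^\alpha(1-Y)^{1-\alpha}+Y^{1-\alpha}.\tag{7}$$
This expression is strictly concave and stationary at $Y^*$, where (1) holds strictly. Mixed service occurs only at larger $Y$. There $W$ is a positive multiple of $(\lambda_S-(\lambda_S-1)Y)^{1-\alpha}$, which strictly decreases. Since $W$ is continuous and the feasible values of $Y$ form $[0,C]$, the theorem follows. ∎

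## Appendix B: Proof of Theorem 2

**Step 1: First-order conditions suffice when $Y\le Y^*$.** For $w\ge0$, the function $z\mapsto z(z+w)^{-\alpha}$ is strictly increasing and concave, because its derivative
$$(1-\alpha)(z+w)^{-\alpha}+\alpha w(z+w)^{-\alpha-1}$$
is positive and decreasing. Each term in (2) is a positive multiple of such a function of SP $i$'s own supply. Hence $S_i$ strictly increases with $x_i$, and leaving bandwidth idle is strictly dominated. From now on $x_i=B_i-y_i$, $X=1-Y$, and SP $i$ chooses $y_i\in[0,c_i]$.

If $C=0$, only the profile $y=0$ remains. It has $X=1$, the largest possible value, and every constraint is violated, so the claims hold. Assume $C>0$.

As $y_i$ grows with the rivals fixed, service is separate up to a threshold and mixed beyond it. Up to the threshold, $S_i$ is concave in $y_i$. Beyond it, $S_i$ strictly decreases, because $\lambda_Sx_i+y_i$ does. If $Y\le Y^*$, then $X\ge\kappa Y$, and (1) is strict since $\lambda_S>1$. At such a profile, the first-order condition on $[0,c_i]$ is therefore necessary and sufficient for a best response.

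**Step 2: The identity.** For $Y>0$, let $s_i=y_i/Y$. Suppose service is separate, so that $X>0$. From $x_i+y_i=B_i(X+Y)$ we get
$$\frac{x_i}{X}=B_i-\frac YX(s_i-B_i).$$
Differentiate (2) along $x_i=B_i-y_i$, from the left if (1) is an equality, and substitute:
$$\begin{aligned}Y^\alpha\frac{\partial S_i}{\partial y_i}&=(1-\alpha s_i)-\rho\Big(1-\alpha\frac{x_i}X\Big)\\&=(1-\alpha B_i)(1-\rho)-\alpha\Big(1+\rho\frac YX\Big)(s_i-B_i)\\&=\alpha\Big(1+\rho\frac YX\Big)\big(g_i(Y)-s_i\big).\end{aligned}\tag{8}$$
So $\partial S_i/\partial y_i$ has the sign of $g_i(Y)-s_i$.

**Step 3: Equilibria correspond to solutions of (5).** A profile with $Y=0$ is not an equilibrium. An SP with $c_i>0$ that moves a small amount $\varepsilon$ to macro-cells gains $\varepsilon^{1-\alpha}$ and loses at most $\kappa^\alpha\varepsilon$.

Nor is a profile with $Y>Y^*$. Since $\sum_is_i=\sum_iB_i$, some SP has $s_i\ge B_i>0$, and it gains by lowering $y_i$ slightly. Under mixed service this follows from Step 1. Under separate service it follows from (8), because $\rho>1$ gives $g_i(Y)<B_i\le s_i$.

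If $0<Y\le Y^*$, then $\rho\le1$ and $g_i(Y)>0$, so the derivative (8) is positive for any SP with $y_i=0$. The first-order condition thus says that either $s_i=g_i(Y)$, or $s_i<g_i(Y)$ and $y_i=c_i$. Equivalently,
$$\frac{y_i}{Y}=\min\Big\{g_i(Y),\frac{c_i}Y\Big\}.\tag{9}$$
Summing over $i$ gives $\Phi(Y)=1$. Conversely, for any solution $Y\in(0,Y^*]$ of (5), formula (9) defines a feasible profile with total $Y$. By Step 1, that profile is an equilibrium.

**Step 4: There is exactly one solution.** As $Y$ increases from $0$ to $Y^*$, the numerator of $h$ falls strictly from $1$ to $0$, and its denominator rises from $1$. Since $B_i\le1<1/\alpha$, each $g_i$ falls continuously and strictly from $1/\alpha$ to $B_i$.

In (5), the terms with $c_i=0$ vanish. Every other term is continuous and strictly decreasing, and tends to $1/\alpha$ as $Y\to0$. There is at least one such term, so $\Phi$ is continuous and strictly decreasing, with
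$$\Phi(0^+)\ge\frac1\alpha>1,\qquad\Phi(Y^*)=\sum_i\min\Big\{B_i,\frac{c_i}{Y^*}\Big\}\le1.$$
Hence (5) has exactly one solution in $(0,Y^*]$, which proves part 1.

The solution equals $Y^*$ exactly when $c_i\ge B_iY^*$ for all $i$, and then (9) gives $y_i=B_iY^*$. This includes the unregulated case $c_i=B_i$. In every other case $Y<Y^*$, so $X=1-Y$ is strictly larger than without requirements. Finally, raising a requirement lowers $c_i$, which cannot raise $\Phi$ and so cannot raise the solution. This proves parts 2 and 3. ∎

## Appendix C: Proof of Proposition 1

The first claim is trivial if $C=0$. Otherwise a violated constraint gives $0<Y<Y^*$ at equilibrium. Choose $i$ with $y_i/Y\le B_i$. Since $B_i<g_i(Y)$, equation (9) forces $y_i=c_i$. Then $c_i\le B_iY<B_iY^*$, so this SP's constraint is violated.

The second claim is Step 3 of Appendix B applied to the profile $y_i=c_i$. ∎

## Appendix D: Proof of Theorem 3

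Let $Y\in[0,Y^*]$ be the equilibrium total. By (3) and Theorem 1, the welfare ratio is $W(Y)/W(Y^*)$, which strictly increases on this interval. It is below one exactly when $Y<Y^*$, which by Theorem 2 means that some constraint is violated.

By (7), the least value of the ratio is $W(0)/W(Y^*)=\kappa^\alpha/(1+\kappa)^\alpha$. It is attained exactly when $Y=0$, that is, when $C=0$. ∎

## Appendix E: Proof of Theorem 4

Here $B+C=1$ and $T=\kappa C$, so $B>T$ is equivalent to $C<Y^*$. By Theorem 1, this is also the condition for $\mathrm{SW}_{\rm w}^*<\mathrm{SW}_{\rm wo}^*$. The equilibrium is feasible, and it attains $\mathrm{SW}_{\rm w}^*$ exactly when $Y=\min\{C,Y^*\}$.

If $B>T$, this means $y_i=c_i$ for all $i$, which is (6) by Proposition 1. If $B\le T$, it means $Y=Y^*$. By Theorem 2, that holds exactly when $B_i^o\ge(B_i^o+B_i^n)/(1+\kappa)$ for all $i$, that is, when $B_i^n\le\kappa B_i^o$ for all $i$. ∎
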